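\documentclass[a4paper,12pt,reqno]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\begin{document}

\title{The extremal index of the stopped clock model:\\ a correction with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stopped clock model, each lost value of a stationary sequence is replaced by the most recent recorded one. The main result of Ferreira and Ferreira (arXiv:2003.09126) is a formula for the extremal index of this model. We show that, under its own hypotheses, the formula is false whenever failures have positive probability, and we give a short proof of the correct statement. As in that paper, the failures are independent of the data and have bounded runs, and the data have a positive extremal index and satisfy $D(u_n)$ and the upcrossing condition $D^{(s)}(u_n)$ for some $s\geq2$. Strong mixing of the failures is relaxed to ergodicity. The extremal index of the model is that of the data times the limiting probability that a cluster of high values is recorded, and it exists exactly when this limit does. For $s=2$ only the weights in the original formula have to change. For $s=3$ its ingredients determine neither the value nor the existence of the index. The proof fixes the failure pattern and uses no outside result other than the ergodic theorem.
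\end{abstract}

\noindent\textbf{keywords:} extreme values; stationary sequences; missing values; stopped clock model; extremal index.

\section{Introduction}\label{sintro}

Consider a data sequence $\{X_n\}_{n\in\mathbb Z}$ and a sequence $\{U_n\}_{n\in\mathbb Z}$ of zeros and ones, and call the instant $n$ \emph{recorded} if $U_n=1$. The stopped clock model of Ferreira and Ferreira (\cite{FF} 2020) is
\[
Y_n=X_{N_n},\qquad N_n=\max\{i\leq n:\ U_i=1\},\qquad n\geq1 .
\]
We write $p_{n_1,\dots,n_m}(i_1,\dots,i_m)=P(U_{n_1}=i_1,\dots,U_{n_m}=i_m)$ and assume throughout that:
\begin{enumerate}
\item[(H1)] $\{X_n\}$ is stationary and $P(X_n\leq x)=e^{-1/x}$ for $x>0$.
\item[(H2)] The two sequences $\{X_n\}$ and $\{U_n\}$ are independent.
\item[(H3)] $\{U_n\}$ is stationary and $p_{1,\dots,\kappa}(0,\dots,0)=0$ for some $\kappa\geq1$.
\end{enumerate}
Then $\{Y_n\}$ is stationary with the same marginal law as $\{X_n\}$. In \cite{FF} the $X_n$ are also required to be almost surely distinct. Our proofs do not need this, but our counterexamples satisfy it. For $\tau>0$ put $u_n=n/\tau$. The sequence $\{X_n\}$ has extremal index $\theta_X\in(0,1]$ if $P(\bigvee_{i=1}^nX_i\leq u_n)\to e^{-\theta_X\tau}$ for every $\tau>0$, and $\theta_Y$ is defined in the same way.

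Suppose that $\{U_n\}$ is strong-mixing and that $\{X_n\}$ has extremal index $\theta_X$ and satisfies the conditions $D(u_n)$ and $D^{(s)}(u_n)$, $s\geq2$, recalled in Section~\ref{sfixed}. Proposition 3.3 of \cite{FF} asserts that $\theta_Y$ then exists and equals
\begin{equation}\label{old}
\theta^*=\theta_X\sum_{j=0}^{\kappa-1}p_{1,\dots,j+2}(1,0,\dots,0,1)\,\beta_j,
\end{equation}
where
\begin{equation}\label{beta}
\beta_j=\lim_{n\to\infty}P(X_{s+j}>u_n\mid X_1\leq u_n,\dots,X_{s-1}\leq u_n<X_s).
\end{equation}
All references to \cite{FF} are to the arXiv text, which we have not compared with the journal version. The assertion cannot be proved as stated, since it already fails for independent data.

\begin{ex}\label{exiid}
Let $\{W_n\}$ be independent fair coin tosses, and let $U_n=0$ exactly when $(W_{n-1},W_n)=(1,0)$. This is a case of Example 1.1 of \cite{FF}. The sequence $\{U_n\}$ is $1$-dependent, with $\kappa=2$, $p_1(1)=3/4$ and $p_{1,2}(1,1)=1/2$. Take the $X_n$ independent. Then $\theta_X=\beta_0=1$ and $\beta_1=0$, so $\theta^*=1/2$. However, the number $\nu_n$ of distinct indices among $N_1,\dots,N_n$ differs from $U_1+\dots+U_n$ by at most one. By the law of large numbers,
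\[
P\Big(\bigvee_{i=1}^nY_i\leq u_n\Big)=E\big(e^{-\tau\nu_n/n}\big)\longrightarrow e^{-3\tau/4},
\]
and so $\theta_Y=3/4$.
\end{ex}

We prove the corrected result for every $s\geq2$ and $\kappa\geq1$, under the hypotheses of \cite{FF} with strong mixing weakened to ergodicity. It states that $\theta_Y$ is $\theta_X$ times the limiting probability that a cluster contains a recorded exceedance, and that $\theta_Y$ exists if and only if this limit does. For $s=2$, when the $\beta_j$ exist, it reads
\begin{equation}\label{new}
\theta_Y=\theta_X\sum_{j=0}^{\kappa-1}p_{1,\dots,j+1}(0,\dots,0,1)\,\beta_j ,
\end{equation}
which is (\ref{old}) with the initial $1$ removed from each pattern.

The argument in \cite{FF} transfers $D(u_n)$ to $\{Y_n\}$, quotes Leadbetter's block approximation and the formula of Chernick \emph{et al.} (\cite{CHM} 1991), and decomposes the upcrossings of $\{Y_n\}$ according to the length of the preceding gap. We condition on $\{U_n\}$ instead, and work only with $\{X_n\}$ on a deterministic set of instants. No dependence condition has to be verified for $\{Y_n\}$, no mixing coefficient of $\{U_n\}$ appears, and the cases we need of the two quoted results come out of the same short estimate.

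The ingredients have a history. Blocking is due to Leadbetter (\cite{L74} 1974). Counting each cluster through one distinguished exceedance goes back to O'Brien (\cite{OB} 1987), Leadbetter and Nandagopalan (\cite{LN} 1989) and \cite{CHM}. For non-stationary sequences see H\"usler (\cite{H} 1986) and Auld and Papastathopoulos (\cite{AP} 2019), whose Theorem 2.1 is a close relative of our Proposition~\ref{pfixed}. Conditioning on the failures is a standard device, used for instance by Ferreira \emph{et al.} (\cite{FMT} 2019, Theorem 3.1). Apart from one term, the maximum of the $Y_i$ is the maximum of the $U_iX_i$. The closest earlier work is therefore that on missing values, by Weissman and Cohen (\cite{WC} 1995) for independent failures and by Hall and H\"usler (\cite{HH} 2006) for weakly dependent ones (see the account in \cite{FMT}). We claim no priority for the principle that failures thin the clusters. Our contribution is the correction and its direct proof.

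Section~\ref{sfixed} treats a fixed set of recorded instants, and Section~\ref{sindex} deduces the extremal index. Propositions~\ref{pfixed} and~\ref{pmain} form the whole proof of the main result. Section~\ref{sbeta} shows that (\ref{old}) fails whenever $p_1(0)>0$, and that for $s=3$ no choice of weights can repair it.

\section{Maxima of $\{X_n\}$ over a fixed set of instants}\label{sfixed}

Write $M(I)=\bigvee_{i\in I}X_i$, with $M(\emptyset)=0$. All intervals of instants are intervals of integers. Condition $D(u_n)$ (Leadbetter \cite{L74} 1974) requires that
\[
\big|P(M(I\cup J)\leq u_n)-P(M(I)\leq u_n)\,P(M(J)\leq u_n)\big|\leq\alpha_{n,l}
\]
for all $I,J\subset[1,n]$ with $\min J\geq\max I+l$, where $\alpha_{n,l_n}\to0$ for some positive integers $l_n=o(n)$. Condition $D^{(s)}(u_n)$, $s\geq2$, requires integers $k_n$ with
\begin{equation}\label{kn}
k_n\to\infty,\qquad k_nl_n/n\to0,\qquad k_n\alpha_{n,l_n}\to0,
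\end{equation}
such that, for $r_n=[n/k_n]$,
\begin{equation}\label{delta}
n\delta_n\to0,\qquad\text{where}\quad\delta_n=\sum_{j=s}^{r_n-1}P(X_1>u_n,\ X_j\leq u_n<X_{j+1}).
\end{equation}
This is the upcrossing form of the condition used in \cite{FF}, except that we leave out the term $j=r_n$, which only weakens it.

Put $L=s+\kappa-2$, and let
\[
A_i=\{X_{i-s+1}\leq u_n,\dots,X_{i-1}\leq u_n<X_i\}
\]
be the event that a cluster starts at $i$. By stationarity, $\beta_j=\lim_nP(X_j>u_n\mid A_0)$.

\begin{pro}\label{pfixed}
Let $\{X_n\}$ satisfy $D(u_n)$ and $D^{(s)}(u_n)$, $s\geq2$. Let $S\subset\mathbb Z$ be a deterministic set that meets every interval of $\kappa$ integers, and put $B_i=A_i\cap\{M(S\cap[i,i+L])>u_n\}$. Then
\[
P\big(M(S\cap[1,n])\leq u_n\big)-\exp\Big\{-\sum_{i=1}^nP(B_i)\Big\}\longrightarrow0 .
\]
\end{pro}

\begin{proof}
We drop the index $n$ from $u_n,k_n,l_n,r_n,\delta_n$, write $\alpha=\alpha_{n,l_n}$, and note that $P(X_i>u)\leq\tau/n$. For $b=1,\dots,k$ let
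\[
I_b=[(b-1)r+1,\,br],\qquad q_b=P(M(S\cap I_b)>u)\leq\tau/k,
\]
and let $a_b=P(M(S\cap[1,br])\leq u)$, with $a_0=1$.

Removing the first $l$ instants from $I_b$ increases each of $a_b$ and $a_{b-1}(1-q_b)$ by at most $l\tau/n$. After this removal they differ by at most $\alpha$, by $D(u_n)$. Since $|1-q-e^{-q}|\leq q^2$ for $q\geq0$, we get $|a_b-a_{b-1}e^{-q_b}|\leq\alpha+l\tau/n+\tau^2/k^2$. Iterating, and allowing for the $n-kr<k$ instants outside the blocks,
\begin{equation}\label{blocks}
\Big|P\big(M(S\cap[1,n])\leq u\big)-\exp\Big\{-\sum_{b=1}^kq_b\Big\}\Big|\leq k\alpha+\frac{k(l+1)\tau}{n}+\frac{\tau^2}{k}\longrightarrow0 .
\end{equation}

For $i\in I_b$, let $B_i^*$ be the event that $M(S\cap I_b)>u$ and that $i$ is the first instant of $I_b$, in $S$ or not, with $X_i>u$. Then $q_b=\sum_{i\in I_b}P(B_i^*)$. We compare $B_i$ with $B_i^*$ when $[i-s+1,i+L]\subset I_b$.
\begin{itemize}
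\item On $B_i\setminus B_i^*$ the block has an exceedance before $i$. Since $A_i$ occurs, $X_h>u$ and $X_{i-1}\leq u<X_i$ for some $h\in I_b$ with $h\leq i-s$.
\item On $B_i^*\setminus B_i$ the event $A_i$ occurs, so $M(S\cap[i,i+L])\leq u$, and the block has an exceedance after $i+L$. The interval $[i+s-1,i+L]$ has $\kappa$ elements, so it contains some $t\in S$, and $X_t\leq u$. Hence $X_i>u$ and $X_m\leq u<X_{m+1}$ for some $m\geq i+s-1$ with $m+1\in I_b$.
\end{itemize}
By stationarity and the union bound, each of these two events has probability at most $\delta$. Thus $|P(B_i)-P(B_i^*)|\leq\delta$. At most $k(s+L)$ instants of $[1,n]$ remain, near the ends of the blocks or outside them, and each contributes terms between $0$ and $\tau/n$. Therefore
\[
\Big|\sum_{b=1}^kq_b-\sum_{i=1}^nP(B_i)\Big|\leq n\delta+\frac{k(s+L)\tau}{n}\longrightarrow0,
\]
which together with (\ref{blocks}) proves the claim.
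\end{proof}

For $S=\mathbb Z$ we have $B_i=A_i$. So, if the two conditions hold for every $\tau>0$, then $\{X_n\}$ has extremal index $\theta_X$ if and only if
\begin{equation}\label{thetaX}
nP(A_0)\longrightarrow\tau\theta_X\qquad\text{for every }\tau>0 .
\end{equation}
This recovers the formula of \cite{CHM} in the present setting.

\section{The extremal index of $\{Y_n\}$}\label{sindex}

The probability that a cluster starting at $0$ is recorded is expressed by
\[
\gamma_n=P\big(U_j=1\text{ and }X_j>u_n\text{ for some }j\in[0,L]\ \big|\ A_0\big).
\]
The next result replaces Proposition 3.3 of \cite{FF}.

\begin{pro}\label{pmain}
Let $\{U_n\}$ be ergodic, as it is when it is strong-mixing. Let $\{X_n\}$ have extremal index $\theta_X\in(0,1]$ and satisfy $D(u_n)$ and $D^{(s)}(u_n)$, $s\geq2$, for every $\tau>0$. Then
\[
P\Big(\bigvee_{i=1}^nY_i\leq u_n\Big)-e^{-\tau\theta_X\gamma_n}\longrightarrow0 .
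\]
Consequently, $\{Y_n\}$ has an extremal index if and only if $\gamma_n$ has a limit $\gamma$, the same for all $\tau>0$, and in that case $\theta_Y=\theta_X\gamma$.
\end{pro}

\begin{proof}
Let $S=\{i:U_i=1\}$ and $J_i=\{j\in[0,L]:U_{i+j}=1\}$. For $J\subset[0,L]$ put
\[
f_n(J)=nP\big(A_0\cap\{M(J)>u_n\}\big)\in[0,\tau].
\]
By (H2) and (H3), Proposition~\ref{pfixed} applies conditionally on almost every realization of $U=\{U_n\}$, and $P(B_i\mid U)=f_n(J_i)/n$. There are finitely many sets $J$, and by the ergodic theorem the frequency of each among $J_1,\dots,J_n$ tends almost surely to $P(J_0=J)$. Hence, almost surely,
\[
\frac1n\sum_{i=1}^nf_n(J_i)=\sum_JP(J_0=J)f_n(J)+o(1)=nP(A_0)\gamma_n+o(1)=\tau\theta_X\gamma_n+o(1),
\]
the last step by (\ref{thetaX}). Thus $P(M(S\cap[1,n])\leq u_n\mid U)-e^{-\tau\theta_X\gamma_n}\to0$ almost surely, and by bounded convergence we may take expectations. Finally, $\bigvee_{i=1}^nY_i=Y_1\vee M(S\cap[1,n])$ and $P(Y_1>u_n)\to0$.
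\end{proof}

In particular, suppose that the limits $\beta_J=\lim_nP(M(J)>u_n\mid A_0)$, $J\subset[0,L]$, exist and do not depend on $\tau$. Then
\[
\theta_Y=\theta_X\sum_{J\subset[0,L]}P(J_0=J)\,\beta_J .
\]
The coefficients (\ref{beta}) are the $\beta_J$ of one-point sets. For $s=2$ they are enough, because a cluster is then a single run of exceedances.

\begin{pro}\label{ptwo}
Under the hypotheses of Proposition~\ref{pmain} with $s=2$, suppose that the limits $\beta_0,\dots,\beta_{\kappa-1}$ exist and do not depend on $\tau$. Then $\{Y_n\}$ has the extremal index (\ref{new}).
\end{pro}

\begin{proof}
Let $T=\min\{j\geq0:U_j=1\}\leq\kappa-1$. The event in the definition of $\gamma_n$ contains $\{X_T>u_n\}$. If it occurs together with $A_0$ while $X_T\leq u_n$, then $X_0>u_n$ and $X_m\leq u_n<X_{m+1}$ for some $m\in[1,\kappa-1]$. For large $n$ this has probability at most $\delta_n$, which is $o(P(A_0))$ by (\ref{delta}) and (\ref{thetaX}). Hence
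\[
\gamma_n=P(X_T>u_n\mid A_0)+o(1)\longrightarrow\sum_{j=0}^{\kappa-1}P(T=j)\,\beta_j,
\]
and $P(T=j)=p_{1,\dots,j+1}(0,\dots,0,1)$.
\end{proof}

Suppose now that $\{U_n\}$ is ergodic and that $\{X_n\}$ satisfies $D(u_n)$ and $D'(u_n)$, the latter meaning that $n\sum_{j=2}^{r_n}P(X_1>u_n,X_j>u_n)\to0$ for some $k_n$ as in (\ref{kn}). Then $D^{(2)}(u_n)$ holds, $\theta_X=1$ by (\ref{thetaX}), and $\beta_j=0$ for $j\geq1$. So $\theta_Y=p_1(1)$. This agrees with Example~\ref{exiid} and replaces the value $p_{1,2}(1,1)$ in Proposition 3.4 of \cite{FF}.

From here on, $\pi_j=p_{1,\dots,j+2}(1,0,\dots,0,1)$ denotes the weight in (\ref{old}), whose pattern has $j$ zeros.

\begin{ex}\label{exARMAX}
Let $\{U_n\}$ be ergodic, and let $X_n=\phi X_{n-1}\vee(1-\phi)Z_n$ be the stationary ARMAX sequence, with $0<\phi<1$ and independent standard Fr\'echet $Z_n$. It satisfies $D(u_n)$ and $D^{(2)}(u_n)$, with $\theta_X=1-\phi$ (see \cite{FF}, Example 3.1). Iterating the recursion gives, for $t_1<\dots<t_m$,
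\begin{equation}\label{armax}
P(X_{t_1}\leq u,\dots,X_{t_m}\leq u)=\exp\Big\{-\frac1u\Big(1+\sum_{a=2}^m(1-\phi^{\,t_a-t_{a-1}})\Big)\Big\},
\end{equation}
from which $\beta_j=\phi^j$ by inclusion and exclusion. Since $p_{1,\dots,j+1}(0,\dots,0,1)=\sum_{m\geq j}\pi_m$, formula (\ref{new}) becomes
\[
\theta_Y=\sum_{m=0}^{\kappa-1}\pi_m\,(1-\phi^{m+1}).
\]
This value can be checked independently by applying (\ref{armax}) to the recorded instants, since gaps $t_a-t_{a-1}=m+1$ occur with frequency $\pi_m$ per unit of time.
\end{ex}

\section{The coefficients $\beta_j$}\label{sbeta}

The error in \cite{FF} occurs in the step leading to its display (9). There the event $\{X_i\leq u_n<X_{i+j+1}\}$, with $i$ and $i+j+1$ consecutive recorded instants, is replaced by an event that also requires $X_{i+1}>u_n$. Clusters that start immediately after a lost instant are thereby left out. The loss is never negligible.

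\begin{pro}\label{pfalse}
Under the hypotheses of Proposition~\ref{pmain}, suppose that $\beta_0,\dots,\beta_{\kappa-1}$ exist and that $p_1(0)>0$. Then $\liminf_n\theta_X\gamma_n>\theta^*$. In particular, $\theta^*$ is not the extremal index of $\{Y_n\}$.
\end{pro}

\begin{proof}
By (H3), $\sum_{i=0}^{\kappa-1}\pi_i=p_1(1)$, and $\pi_j>0$ for some $j\in[1,\kappa-1]$. For this $j$,
\[
\theta^*/\theta_X\leq p_1(1)-\pi_j(1-\beta_j).
\]
On the other hand, $P(U_0=0,U_j=1)\geq\pi_j$. Considering only the instants $0$ and $j$ in the definition of $\gamma_n$, we get
\[
\liminf_{n}\gamma_n\geq p_1(1)+\pi_j\beta_j\geq\theta^*/\theta_X+\pi_j .\qedhere
\]
\end{proof}

One might hope to keep the form of (\ref{old}) for every $s$ by changing the weights. The last example rules this out for $s=3$, and hence for all $s\geq3$. It also shows that the convergence of $\gamma_n$ does not follow from the hypotheses of \cite{FF}.

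\begin{ex}\label{exthree}
Take $\{U_n\}$ from Example~\ref{exiid}, and fix a Borel set $H\subset[1,\infty)$. Let $(\xi_i,C_i)$, $i\in\mathbb Z$, be independent and identically distributed, with $P(\xi_i>v)=1/v$ for $v\geq1$. Given $\xi_i$, the set $C_i$ is equally likely to be
\[
\{0\}\ \text{ or }\ \{0,1,2\}\quad\text{if }\xi_i\in H,\qquad\qquad\{0,1\}\ \text{ or }\ \{0,2\}\quad\text{if }\xi_i\notin H .
\]
In both cases each of $1$ and $2$ belongs to $C_i$ with probability $1/2$. With further independent variables $\eta_t$, uniform on $(0,1)$, put
\[
V_t=\eta_t+\max\{\xi_i:\ t-i\in C_i\}.
\]
The maximum has distribution function $(1-\frac1v)(1-\frac1{2v})^2$, $v\geq1$. So the distribution function $K$ of $V_t$ is continuous and strictly increasing on $[1,\infty)$, and $1-K(v)\sim2/v$. The variables $X_t=-1/\log K(V_t)$ are then stationary, standard Fr\'echet and almost surely distinct. Moreover, $X_t>u_n$ is equivalent to $V_t>v_n$, where $v_n\sim2n/\tau$. The sequence is $2$-dependent. Hence $D(u_n)$ holds with $l_n=3$, and $D^{(3)}(u_n)$ holds with $k_n=[\sqrt n\,]$, because $n\delta_n\leq\tau^2/k_n$.

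Here $s=L=3$. Outside an event of probability $O(n^{-2})$, at most one of $\xi_{-4},\dots,\xi_3$ exceeds $v_n-1$, and if some $\xi_i$ does, it also exceeds $v_n$. The exceedances in $[-2,3]$ are then exactly the points of $i+C_i$ in that interval. Up to this negligible event, therefore, $A_0=\{\xi_0>v_n\}$, and on $A_0$ the exceedances form the set $C_0$. By (\ref{thetaX}), for every choice of $H$,
\[
\theta_X=\tfrac12,\qquad\beta_0=1,\qquad\beta_1=\beta_2=\tfrac12,\qquad\beta_j=0\quad(j\geq3).
\]
The sets $\{0\}$, $\{0,1,2\}$, $\{0,1\}$ and $\{0,2\}$ contain a recorded instant with probabilities $3/4$, $1$, $1$ and $15/16$, respectively. Thus
\[
\gamma_n=\tfrac78\,w_n+\tfrac{31}{32}\,(1-w_n)+o(1),\qquad w_n=P(\xi_0\in H\mid\xi_0>v_n).
\]
By Proposition~\ref{pmain}, $\theta_Y=7/16$ for $H=[1,\infty)$ and $\theta_Y=31/64$ for $H=\emptyset$. So $\theta_Y$ is not a function of $\theta_X$, the $\beta_j$ and the law of $\{U_n\}$.

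Finally, take $H=\bigcup_{m\geq1}[(2m)!,(2m+1)!)$. Since $v_n\sim2n/\tau$, for every large $m$ some $v_n$ lies between $m!$ and $2\cdot m!$, and then
\[
P\big(m!\leq\xi_0<(m+1)!\ \big|\ \xi_0>v_n\big)\geq1-\frac{2}{m+1}.
\]
Hence $w_n$ has both $0$ and $1$ as limit points, and $\{Y_n\}$ has no extremal index.
\end{ex}

\end{document}
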